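\documentclass{amsart}
\usepackage{amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Risk bounds from three or four local alternatives]
{The risk bounds of H\'ajek and Le Cam from three or four local alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine at how many local parameters an estimator has to be regular
in order to obey the exact risk bounds of the convolution theorem. Under
local asymptotic normality the least number is three for the loss $|u|^p$,
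$p>1$, and four for the absolute error. Four suitable points imply the
bound for all even convex losses at once, by way of a martingale version
of the convolution theorem. The choice of the points is an arithmetic
problem. For three points whose gaps have a ratio of irrationality exponent
$\mu$, the critical power of the loss is $\mu-1$, even integers excepted.
For the even moments we characterize all finite sets which yield the bound
after rescaling.
\end{abstract}

\subjclass[2020]{Primary 62F12; secondary 62B15, 60E15, 11J82.}
\maketitle

\section{Introduction}\label{sec:1}

By the theorem of H\'ajek (1970) and Inagaki (1970), the limit law $Q$ of a
regular estimator has the efficient normal law $P$ as a convolution factor.
Its main statistical consequence is the risk bound
\begin{equation}\label{bound}
\int\ell\,dQ\ge\int\ell\,dP
\end{equation}
for even bowl-shaped losses $\ell$. Regularity means that the error has the
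same limit law under every local parameter. Janssen and Ostrovski (2013)
require this only on a sparse set $\Theta$ of local parameters, and they
obtain the convolution theorem from a bounded completeness condition. No
finite family of normal laws is boundedly complete, and for finite $\Theta$
the convolution theorem is false, see Remark \ref{rem:sharp}. We ask whether
the bound (\ref{bound}) can survive. \emph{Can regularity at finitely many
local parameters imply the exact bound, and how many are needed?} It turns
out that a small multiple of $\{0,1,\sqrt2\}$ is enough for the mean squared
error, although no lattice is, however fine. A small multiple of
$\{0,1,\sqrt2,\sqrt3\}$ is enough for all even convex losses. For the mean
absolute error three points never suffice.

The earlier results known to us need infinitely many alternatives or an
assumption on the form of $Q$. The proof of the convolution theorem by
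characteristic functions rests on analytic continuation in the local
parameter, and so it works on uniqueness sets, for instance on sets with a
finite accumulation point; see Droste and Wefelmeyer (1984) and Beran
(1997). Bahadur (1964) derived Fisher's variance bound from the
Neyman--Pearson lemma and a single alternative, but for normal $Q$ only. For
general $Q$, tests against a continuum of alternatives lead to spread
inequalities, see Pfanzagl (2000) and Klaassen (2023). Finitely many test
points occur in the bounds of Barankin (1949) and Hammersley (1950) for
unbiased estimators. For a normal mean these stay strictly below the
Cram\'er--Rao bound, because the score is not a finite linear combination
of likelihood ratios.

Our starting point is Bahadur's testing argument. We combine it with tools
from other fields. The use of a B\'ezout identity for two incommensurable
intervals is familiar from deconvolution, see Casey and Walnut (1994). For
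Diophantine effects in statistical deconvolution see Johnstone and Raimondo
(2004). The bounded flows of Section \ref{sec:3} are those of Marks and
Unger (2017), who build on the discrepancy method of Laczkovich (1992) for
squaring the circle.

The results are stated in the rest of this section. Section \ref{sec:2}
reduces moment bounds to a difference equation and constructs nonnegative
solutions. Section \ref{sec:3} treats four points. In Section \ref{sec:4} we
construct regular estimators which prove the converse assertions. All this
is done in the limit experiment, and Section \ref{sec:5} returns to
sequences of estimators.

\medskip
\textbf{The model.} Let $\Theta\subset\R$ be finite with $0\in\Theta$, and
let $P=N(0,\sigma^2)$, where $\sigma^{-2}$ is the Fisher information. We
assume that the experiments $\{P_{n,\vt}:\vt\in\Theta\}$ are locally
asymptotically normal (LAN). Thus there are statistics $X_n$ with
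$\cL(X_n|P_{n,0})\to P$ weakly and
\begin{equation}\label{lan}
\log\frac{dP_{n,\vt}}{dP_{n,0}}-\frac{\vt X_n-\vt^2/2}{\sigma^2}\to0
\end{equation}
in $P_{n,0}$-probability. Estimators $T_n$ of the local parameter are called
\emph{$\Theta$-regular} with limit law $Q$ if
$\cL(T_n-\vt|P_{n,\vt})\to Q$ weakly for every $\vt\in\Theta$. The efficient
sequence $X_n$ has limit law $P$. We write $\eps_\vt$ for the point mass at
$\vt$.

\begin{defn}
Let $\cR(\Theta,\sigma)$ be the set of distributions $Q$ on $\R$ for which
there is a Markov kernel $K$ with
\begin{equation}\label{kernel}
K(P*\eps_\vt)=Q*\eps_\vt\qquad\text{for all }\vt\in\Theta.
\end{equation}
We say that $\Theta$ \emph{enforces the $L_p$ bound at $\sigma$} if
(\ref{bound}) holds with $\ell(u)=|u|^p$ for every $Q\in\cR(\Theta,\sigma)$.
\end{defn}

By Lemma \ref{lem:limit}, $\cR(\Theta,\sigma)$ is exactly the set of limit
laws of $\Theta$-regular estimators, in every LAN model. For $a\ne0$ the set
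$\cR(a\Theta+a',|a|\sigma)$ is the image of $\cR(\Theta,\sigma)$ under
$u\mapsto au$. Hence an assertion about a fixed $\Theta$ and all large
$\sigma$ is also an assertion about a fixed model and all small multiples
of $\Theta$. Throughout, $\|x\|$ is the distance from $x$ to $\Z$.

\begin{thm}\label{thm:four}
Let $\Theta=\{0,1,\rho_1,\rho_2\}$, where $\rho_1,\rho_2>0$ satisfy
\begin{equation}\label{dio}
\|m\rho_1\|\,\|m\rho_2\|\ge c\,m^{-\gamma}\qquad(m\ge1)
\end{equation}
for some $c>0$ and $\gamma<2$. Then there is a $\sigma_0$ such that the
following holds for all $\sigma\ge\sigma_0$ and $Q\in\cR(\Theta,\sigma)$.

(a) If $Q$ has a finite mean $b$, then there are random variables $Z,Y$ with
\[
Q=\cL(Z+Y),\qquad\cL(Z)=P,\qquad E(Y|Z)=b .
\]

(b) The bound (\ref{bound}) holds for every even convex $\ell:\R\to\R$.
\end{thm}

The convolution theorem is (a) with $Y$ independent of $Z$. Condition
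(\ref{dio}) holds for almost all pairs by the Borel--Cantelli lemma. By
Schmidt (1970) it holds with every $\gamma>1$ if $\rho_1,\rho_2$ are
algebraic and $1,\rho_1,\rho_2$ are linearly independent over $\mathbb Q$.
An example is $(\sqrt2,\sqrt3)$.

Every set of three points is similar to some $\{0,\rho,1\}$.

\begin{thm}\label{thm:three}
Let $\Theta=\{0,\rho,1\}$ with $0<\rho<1$, and suppose that $p\ge1$ is not
an even integer.

(a) If $\sum_{m\ge1}(m^p\|m\rho\|)^{-1}<\infty$, then $\Theta$ enforces the
$L_p$ bound at all large $\sigma$.

(b) If $\Theta$ enforces the $L_p$ bound at some $\sigma$, then
$m^p\|m\rho\|\to\infty$.

(c) There is no $\sigma$ at which $\Theta$ enforces the $L_1$ bound. If
$\rho$ is irrational with irrationality exponent $\mu$, then $\Theta$
enforces the $L_p$ bound at all large $\sigma$ if $p>\mu-1$, and at no
$\sigma$ if $p<\mu-1$.
\end{thm}

Here $\mu-1$ is the infimum of all $\gamma$ with
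$\inf_m m^\gamma\|m\rho\|>0$. The only case left undecided is that in which
the terms of the series in (a) tend to zero but are not summable. Even
moments need far less.

\begin{thm}\label{thm:even}
Let $p\ge2$ be an even integer and let $\Theta$ be finite. Put
\[
d(t)=\max_{\vt,\vt'\in\Theta}|e^{it\vt}-e^{it\vt'}|.
\]
Then the following assertions are equivalent.

(a) $\Theta$ enforces the $L_p$ bound at some $\sigma$.

(b) $\Theta$ enforces the $L_p$ bound at all large $\sigma$.

(c) There is a $C$ such that $d(t)\ge e^{-Ct^2}$ for all large $t$.
\end{thm}

\begin{example}[The least number of points]
For $\Theta=\{0,\rho,1\}$ we have $d(2\pi m)\le2\pi\|m\rho\|$, and
$\|m\rho\|\le d(t)$ if $m$ is the integer nearest to $t/2\pi$. So condition
(c) of Theorem \ref{thm:even} reads $\|m\rho\|\ge e^{-Cm^2}$. Many Liouville
numbers satisfy it. They yield the bound for each even $p$ and for no other
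$p\ge1$. The number $\rho=1/\sqrt2$ has $\mu=2$ and yields the bound for each
$p>1$. A rational $\rho$ yields no bound, and consequently no set of two
points does. Thus in every LAN model \emph{the least cardinality of a set
which enforces the $L_p$ bound is three for $p>1$ and four for $p=1$.}
\end{example}

\begin{example}[Lattices]
Let $X$ have law $P*\eps_\vt$ and put $t=2\pi/h$. The error of the estimator
$X-\kappa\sin(tX)$ has the same law for all $\vt\in h\Z$. Its second moment
is $\sigma^2-2\kappa\sigma^2te^{-\sigma^2t^2/2}+O(\kappa^2)$, which is less
than $\sigma^2$ for small $\kappa>0$. Theorem \ref{thm:even} says that
closeness to lattices on this Gaussian scale is the only obstruction to
Fisher's bound at large $\sigma$.
\end{example}

\section{Quantile inequalities and moment bounds}\label{sec:2}

Let $H$ be the set of positive differences of elements of $\Theta$. Let $Z$
have law $P$, with density $\varphi$. We use the Fourier transform
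$\hat g(z)=\int e^{izu}g(u)\,du$. The positive constants $c,C$ may change
from line to line. In Sections \ref{sec:2} and \ref{sec:3} they do not
depend on $\sigma\ge1$.

The first lemma is the familiar spread inequality, restricted to the
distances which are available in $\Theta$.

\begin{lem}\label{lem:np}
Every $Q\in\cR(\Theta,\sigma)$ is the law of $Z+\psi(Z)$ for a measurable
function $\psi$ with
\begin{equation}\label{mono}
\psi(z+h)\ge\psi(z)\qquad(z\in\R,\ h\in H).
\end{equation}
\end{lem}

\begin{proof}
Let $F,G$ be the distribution functions of $Q,P$, and put
$z+\psi(z)=\inf\{u:F(u)\ge G(z)\}$. Then $Z+\psi(Z)$ has law $Q$. Let
$h=\vt'-\vt\in H$. The test $K(\cdot,(-\infty,\vt'+u])$ has size $F(u)$
under $\vt'$ and power $F(u+h)$ under $\vt$. The most powerful test of size
$G(z)$ has power $G(z+h)$. Hence $F(u)<G(z)$ implies $F(u+h)<G(z+h)$. For
$u=z+\psi(z+h)$ we have $F(u+h)\ge G(z+h)$. Therefore $F(u)\ge G(z)$, that
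is, $u\ge z+\psi(z)$.
\end{proof}

Observe that (\ref{mono}) is preserved when $\psi$ is truncated at levels
$\pm L$. For $p\ge1$ introduce
\begin{equation}\label{deff}
f(u)=\sgn(u)|u|^{p-1}e^{-u^2/2\sigma^2}.
\end{equation}

\begin{lem}\label{lem:cert}
Let $p>1$. Suppose that there are integrable functions $\alpha_h\ge0$ with
\begin{equation}\label{flow}
f=\sum_{h\in H}\bigl(\alpha_h-\alpha_h(\cdot+h)\bigr)\quad\text{a.e.}
\end{equation}
Then $\Theta$ enforces the $L_p$ bound at $\sigma$, and equality holds only
for $Q=P$.
\end{lem}

\begin{proof}
For bounded $\psi$ with (\ref{mono}) we have
$\int\psi f=\sum_h\int\alpha_h(\psi-\psi(\cdot-h))\ge0$. If $Q$ has a finite
$p$-th moment, then the function $\psi$ of Lemma \ref{lem:np} lies in
$L_p(P)$, and $\int\psi f\ge0$ follows by truncation. Now integrate
\[
|z+\psi(z)|^p\ge|z|^p+p\sgn(z)|z|^{p-1}\psi(z)
\]
with respect to $P$. This inequality is strict wherever $\psi(z)\neq0$.
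\end{proof}

We record the behaviour of $\hat f$. Rotating the path of integration by the
angle $\pi/8$ and using dominated convergence, we get
$t^p\int_0^\infty u^{p-1}e^{-u^2/2}e^{itu}du\to\Gamma(p)e^{i\pi p/2}$ as
$t\to\infty$. By scaling,
\begin{equation}\label{fhat}
|\hat f(t)|\le C|t|^{-p},\qquad
\lim_{t\to\infty}t^p\hat f(t)=2i\,\Gamma(p)\sin(\pi p/2).
\end{equation}
For even $p$ there is a polynomial $\Pi\ne0$, depending only on $p$, with
\begin{equation}\label{fhateven}
\hat f(t)=\sigma^p\,\Pi(\sigma t)\,e^{-\sigma^2t^2/2}.
\end{equation}
We also need a standard estimate for small divisors.

\begin{lem}\label{lem:div}
If $\prod_{j=1}^k\|m\rho_j\|\ge cm^{-\gamma}$ for all $m\ge1$, then
$\sum_{m\ge1}m^{-s}\prod_j\|m\rho_j\|^{-1}$ converges for every $s>\gamma$.
\end{lem}

\begin{proof}
Classify the integers $m\in[M,2M)$ by the integers $l_j$ with
$2^{-l_j-1}<\|m\rho_j\|\le2^{-l_j}$, and put $v=2^{-\sum l_j}$. A nonempty
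class has $v\ge c(2M)^{-\gamma}$, so there are $O(\log^k2M)$ such classes.
Modulo $1$, the points $(m\rho_j)_j$ of a class lie in a box of volume
$2^kv$. Cut it into $O(M^\gamma v)$ boxes of volume less than
$cM^{-\gamma}$. By the assumption, applied to $|m-m'|$, each of these
contains at most one of the points. Hence
$\sum_{M\le m<2M}\prod_j\|m\rho_j\|^{-1}=O(M^\gamma\log^k2M)$, and we sum
over dyadic $M$.
\end{proof}

We first solve (\ref{flow}) approximately. For $h\in H$ both functions
\[
a_h^+(u)=\sum_{l\ge0}f(u+lh),\qquad a_h^-(u)=-\sum_{l\ge1}f(u-lh)
\]
solve $a-a(\cdot+h)=f$. The first is nonnegative and integrable on
$[0,\infty)$, the second on $(-\infty,0]$. The difference
$\pi_h=a_h^+-a_h^-$ has period $h$, mean zero and Fourier coefficients
$h^{-1}\hat f(-2\pi m/h)$. For a smooth distribution function $W$ put
\[
a_h=Wa_h^++(1-W)a_h^-,\qquad w_h=W(\cdot+h)-W,\qquad
r=\frac1{|H|}\sum_{h\in H}\pi_hw_h .
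\]
Then $a_h-a_h(\cdot+h)=f-\pi_hw_h$. Since $w_h$ is a mixture of indicators
of intervals of length $h$, we have $\hat r(0)=0$. Moreover, for $p>1$,
\begin{equation}\label{rhat}
\hat r(z)=\frac1{|H|}\sum_{h\in H}\sum_{m\ne0}
\frac1h\,\hat f\Bigl(-\frac{2\pi m}h\Bigr)\,
\hat w_h\Bigl(z+\frac{2\pi m}h\Bigr).
\end{equation}
For both choices of $W$ below the functions $a_h$ are integrable. By Lemma
\ref{lem:cert}, with $\alpha_h=a_h/|H|+b_h$, it is enough to find real
functions $b_h$ such that
\begin{equation}\label{corr}
r=\sum_{h\in H}\bigl(b_h-b_h(\cdot+h)\bigr),\qquad|b_h|\le a_h/|H| .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:three}(a)]
The assumption implies that $p>1$ and that $\rho$ is irrational. Fix $W$
with $W(-1)=0$ and $W(1)=1$. Then $r$ is supported in $[-2,1]$. By
(\ref{fhat}) and (\ref{rhat}) we have $|r|\le C$ and
$|\hat r(t)|\le C(1+|t|)^{-p}$, since the $w_h$ are fixed test functions.
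Hence
\[
B(u)=\sum_{m\ne0}\frac{\hat r(-2\pi m)}{1-e^{2\pi im\rho}}\,e^{2\pi imu}
\]
is real and bounded uniformly in $\sigma$, and
$B-B(\cdot+\rho)=\sum_{l\in\Z}r(\cdot+l)$. Put
\[
b_\rho=B\,1_{[0,1)},\qquad k=r-b_\rho+b_\rho(\cdot+\rho),\qquad
b_1=\sum_{l\ge0}k(\cdot+l),\qquad b_{1-\rho}=0 .
\]
The function $k$ is supported in $[-2,1]$ and $\sum_{l\in\Z}k(\cdot+l)=0$.
So $b_1$ is supported in $[-2,1]$ too, $|b_1|\le C$, and
$b_1-b_1(\cdot+1)=k$. This is the equation in (\ref{corr}). Outside $[-2,1]$
we have $a_h\ge0$. On $[-2,1]$ the functions $a_h^\pm$, and hence $a_h$, tend
to infinity uniformly as $\sigma\to\infty$. Thus the inequality in
(\ref{corr}) holds for large $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:even}, (c) implies (b)]
Consider the ring of entire functions with $|A(z)|\le Ce^{C|z|^2}$ for some
$C$. By H\"ormander (1967), Theorem 1, finitely many elements $F_h$ generate
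this ring as an ideal if $\sum_h|F_h(z)|\ge ce^{-C|z|^2}$ on $\mathbb C$. Take
$F_h(z)=(1-e^{-ihz})/z$ and write $z=x+iy$. We have
\[
|1-e^{-ihz}|^2=e^{hy}\bigl(|1-e^{ihx}|^2+4\sinh^2(hy/2)\bigr).
\]
Together with (c) this gives the lower bound outside a compact set. A common
zero of the $F_h$ would be real and nonzero, and $d$ would vanish at all its
multiples, contrary to (c). So the lower bound holds everywhere, and the ring
contains functions $A_h$ with $\sum_hA_hF_h=1$. They do not depend on
$\sigma$.

Let $W$ be the distribution function of $N(0,\sigma^2/4)$. By
(\ref{fhateven}) we have $|\hat f(t)|\le C\sigma^pe^{-\sigma^2t^2/4}$, so
that $|\pi_h|\le Ce^{-c\sigma^2}$. For $u\ge0$ we have
$a_h=a_h^+-(1-W)\pi_h$, where
\[
a_h^+(u)\ge f(u+h)\ge ce^{-u^2/\sigma^2},\qquad 1-W(u)\le e^{-2u^2/\sigma^2}.
\]
The same argument applies to $u\le0$ and $a_h^-$. For large $\sigma$ we obtain
\begin{equation}\label{alower}
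a_h(u)\ge ce^{-u^2/\sigma^2}\qquad(u\in\R).
\end{equation}
Next, $|\hat w_h(z)|\le h\exp(h|y|-\sigma^2(x^2-y^2)/8)$. We insert this in
(\ref{rhat}) and use $t^2/4+(x+t)^2/8\ge t^2/8+x^2/16$ for $t=2\pi m/h$. The
result is
\[
|\hat r(z)|\le C\exp\bigl(-c\sigma^2-\sigma^2x^2/16+\sigma^2y^2/8+C|y|\bigr).
\]
The entire function $\hat r(z)/z$ obeys this estimate with an additional
factor $C\sigma$; on the disc $|z|\le1/\sigma$ use the maximum principle.
Thus for large $\sigma$
\[
|A_h(z)\hat r(z)/z|\le C\exp\bigl(-c\sigma^2-x^2+\sigma^2y^2/4\bigr).
\]
Let $b_h$ be the inverse Fourier transform of $A_h(z)\hat r(z)/z$. Moving the
line of integration to $y=-2u/\sigma^2$ gives
$|b_h(u)|\le Ce^{-c\sigma^2}e^{-u^2/\sigma^2}$. Also
$\sum_h(1-e^{-ihz})\hat b_h(z)=\hat r(z)$. In view of (\ref{alower}), the
real parts of the $b_h$ satisfy (\ref{corr}) for large $\sigma$.
\end{proof}

\section{Four points and the convex order}\label{sec:3}

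In this section $\Theta$ is as in Theorem \ref{thm:four}. If $\psi$ is
bounded and satisfies (\ref{mono}), then its moving average
$\bar\psi(y)=\int_y^{y+1}\psi$ is nondecreasing. The next lemma compares
other local averages of $\psi$ with $\bar\psi$. No error term occurs, only a
shift of the argument.

\begin{lem}\label{lem:transport}
There is a constant $C_0=C_0(\rho_1,\rho_2)$ with the following property. Let
$\psi$ be bounded and measurable with (\ref{mono}). Let $g\ge0$ have period
$1$, mean $1$ and variation at most $V$ over a period. Then for all $y$
\[
\bar\psi\bigl(y-C_0(1+V)\bigr)\le\int_y^{y+1}\psi g
\le\bar\psi\bigl(y+C_0(1+V)\bigr).
\]
\end{lem}

\begin{proof}
The lower bound follows from the upper one, applied to $-\psi(-\,\cdot)$,
$g(-\,\cdot)$ and $-y-1$. So we prove the upper bound.

Step 1. For bounded $g\ge0$ of period $1$ put $I(g,y)=\int_y^{y+1}\psi g$.
This is nondecreasing in $y$ because $1\in H$. Let $S_jg=g(\cdot-\rho_j)$
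and $R=\max(\rho_1,\rho_2)$. Since $\rho_j\in H$, we have
$I(g,y)\le I(S_jg,y+\rho_j)$. Consequently
\begin{equation}\label{step}
I(g_0+g_1+g_2,y)\le I(g_0+S_1g_1+S_2g_2,\,y+R)\quad\text{if }g_0,g_1,g_2\ge0.
\end{equation}
In the same way, $A_N=N^{-2}\sum_{0\le k,l<N}S_1^kS_2^l$ satisfies
\begin{equation}\label{average}
I(g,y)\le I(A_Ng,\,y+2NR).
\end{equation}

Step 2. Let $D_N$ be the discrepancy modulo $1$ of the $N^2$ points
$k\rho_1+l\rho_2$, $0\le k,l<N$. Choose $s$ with $\max(1,\gamma)<s<2$. We use
the inequalities of Erd\H os--Tur\'an and Koksma, see Kuipers and
Niederreiter (1974), Chap.~2. The first of them and Lemma \ref{lem:div} give,
for every integer $J\ge1$,
\[
D_N\le C\Bigl(\frac1J+\frac1{N^2}\sum_{m\le J}
\frac1{m\|m\rho_1\|\,\|m\rho_2\|}\Bigr)
\le C\Bigl(\frac1J+\frac{J^{s-1}}{N^2}\Bigr).
\]
Take $J=\lceil N^{2/s}\rceil$. Koksma's inequality then yields
\begin{equation}\label{koksma}
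\sup|A_Ng-1|\le VD_N\le CVN^{-2/s}.
\end{equation}
In particular there is an $N_0\le C(1+V)$ with $A_{N_0}g\ge1/2$.

Step 3. We now sum over dyadic scales, as in Marks and Unger (2017), Sect.~4.
From $A_{2N}=\frac14(1+S_1^N)(1+S_2^N)A_N$ we get
\[
A_Ng-A_{2N}g=\Bigl[\tfrac12(1-S_1^N)+\tfrac14(1+S_1^N)(1-S_2^N)\Bigr](A_Ng-1).
\]
Since $1-S_j^N=(1-S_j)\sum_{k<N}S_j^k$, the right side equals
$\sum_j(1-S_j)\beta_{j,N}$ with periodic functions
$|\beta_{j,N}|\le CVN^{1-2/s}$. The exponent is negative. Summation over
$N=N_0,2N_0,4N_0,\dots$ gives
\[
A_{N_0}g-1=(1-S_1)\beta_1+(1-S_2)\beta_2,\qquad0\le\beta_j\le CV,
\]
where we have added constants to make the $\beta_j$ nonnegative.

Step 4. Choose a positive integer $M\le C(1+V)$ with
$\beta_1+\beta_2\le M/2$. The functions $g^{(l)}=(1-l/M)A_{N_0}g+l/M$,
$0\le l\le M$, are at least $1/2$, and
\[
g^{(l+1)}=\Bigl(g^{(l)}-\frac{\beta_1+\beta_2}M\Bigr)
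+S_1\frac{\beta_1}M+S_2\frac{\beta_2}M .
\]
By (\ref{step}), $I(g^{(l)},y)\le I(g^{(l+1)},y+R)$ for all $y$. As
$g^{(M)}=1$, this and (\ref{average}) give
$I(g,y)\le\bar\psi(y+(2N_0+M)R)$.
\end{proof}

The shifts which we shall incur are unbounded in the tails. The following
property of the normal law absorbs them.

\begin{lem}\label{lem:order}
There is a $\kappa>0$ such that the maps $k_\pm(u)=u\pm\kappa(1+|u|)$ have
the following property for every $x\in\R$. If $U_-$ and $U_+$ are standard
normal variables conditioned on $(-\infty,x)$ and $[x,\infty)$, respectively,
then $k_+(U_-)$ is stochastically smaller than $k_-(U_+)$.
\end{lem}

\begin{proof}
Let $\kappa\le1/80$ and $\delta=4\kappa(1+|x|)$. We claim that for small
$\kappa$ and all $x$
\begin{equation}\label{overlap}
\Pr(U_->x-\delta)+\Pr(U_+\le x+\delta)\le1 .
\end{equation}
By symmetry let $x\ge0$. For $x\ge1$ we have $\delta\le x/10$. With the
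standard normal tail $\bar\Phi$ this gives
\[
\Pr(U_->x-\delta)\le2e^{-0.405x^2},\qquad
\Pr(U_+>x+\delta)\ge\frac{\bar\Phi(1.1x)}{\bar\Phi(x)}=e^{-(0.105+o(1))x^2}.
\]
So (\ref{overlap}) holds for $x\ge x_0$, where $x_0$ does not depend on
$\kappa$. On $[0,x_0]$ both terms in (\ref{overlap}) tend to zero uniformly
as $\kappa\to0$. This proves the claim.

We have to show $\Pr(k_+(U_-)>v)\le\Pr(k_-(U_+)>v)$. The left side is $0$ for
$v\ge k_+(x)$, and the right side is $1$ for $v<k_-(x)$. The maps $k_\pm$
have slope at least $1/2$, so $k_+(x-\delta)\le k_-(x)$ and
$k_-(x+\delta)\ge k_+(x)$. For the remaining $v$, therefore, the left side is
at most $\Pr(U_->x-\delta)$ and the right side is at least
$\Pr(U_+>x+\delta)$. Now apply (\ref{overlap}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:four}]
With $C_0$ and $\kappa$ from the two lemmas, choose $\sigma_0$ such that
\[
1+C_0\bigl(1+2(|z|+2)/\sigma^2\bigr)\le\kappa(\sigma+|z|)
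\qquad(z\in\R,\ \sigma\ge\sigma_0).
\]
Let $\psi$ be bounded with (\ref{mono}). Normalize $\varphi$ to a probability
density on $[y,y+1)$ and extend it periodically. Since
$\varphi'(u)=-u\varphi(u)/\sigma^2$, its variation over a period, including
the jump, is at most $2(|z|+2)/\sigma^2$ for every $z\in[y,y+1)$. Lemma
\ref{lem:transport} and the monotonicity of $\bar\psi$ give
\[
\int_y^{y+1}\bar\psi\bigl(\sigma k_-(z/\sigma)\bigr)P(dz)\le
\int_y^{y+1}\psi\,dP\le
\int_y^{y+1}\bar\psi\bigl(\sigma k_+(z/\sigma)\bigr)P(dz).
\]
Fix $v\in\R$. We sum the upper bound over $y=v-1,v-2,\dots$ and the lower
bound over $y=v,v+1,\dots$ By Lemma \ref{lem:order} with $x=v/\sigma$,
\[
E(\psi(Z)|Z<v)\le E\bar\psi(\sigma k_+(U_-))
\le E\bar\psi(\sigma k_-(U_+))\le E(\psi(Z)|Z\ge v).
\]
By truncation, the inequality between the outer terms extends to all
$P$-integrable $\psi$ with (\ref{mono}).

Now let $Q$ have mean $b$ and take $\psi$ from Lemma \ref{lem:np}. Then
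$E\psi(Z)=b$, and we have shown $E[(\psi(Z)-b)1_{\{Z\ge v\}}]\ge0$. Hence for
all $v$
\[
E\bigl(Z+\psi(Z)-b-v\bigr)^+\ge
E\bigl[(Z+\psi(Z)-b-v)1_{\{Z\ge v\}}\bigr]\ge E(Z-v)^+ .
\]
Thus the centered law $Q*\eps_{-b}$ dominates $P$ in the convex order. By
Strassen (1965), two such laws are the marginals of a martingale
$(Z,Z')$. With $Y=Z'-Z+b$ this is (a).

For even convex $\ell$, Jensen's inequality and the symmetry of $P$ give
$E\ell(Z+Y)\ge E\ell(Z+b)\ge E\ell(Z)$. If $Q$ has no finite mean, then
$\int\ell\,dQ=\infty$ unless $\ell$ is constant. This proves (b).
\end{proof}

\section{Regular estimators below the bound}\label{sec:4}

Condition (\ref{mono}) comes from pairs of parameters only. For the converse
assertions we need one kernel which satisfies (\ref{kernel}) on all of
$\Theta$. In this section $\sigma$, $p\ge1$ and the finite set $\Theta\ni0$
are fixed, and constants may depend on them. For a signed measure $\nu$ put
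$\|\nu\|_{(p)}=\int(1+|u|)^p\,d|\nu|$. We first show that an almost regular
estimator can be made regular at a proportional cost.

\begin{lem}\label{lem:repair}
Let $K$ be any Markov kernel, with error laws
$Q_\vt=K(P*\eps_\vt)*\eps_{-\vt}$, and let
$\Delta=\sum_{\vt\in\Theta}\|Q_\vt-Q_0\|_{(p)}$ be finite. Then there is a
measure $\lambda\ge0$ with
\[
\|\lambda\|_{(p)}\le C\Delta,\qquad
\frac{Q_0+\lambda}{1+\lambda(\R)}\in\cR(\Theta,\sigma),
\]
where $C$ does not depend on $K$. In particular, if $\Theta$ enforces the
$L_p$ bound at $\sigma$, then
\begin{equation}\label{robust}
\int|u|^p\,dQ_0\ge\int|u|^p\,dP-C\Delta .
\end{equation}
\end{lem}

\begin{proof}
The laws $P*\eps_\vt$ are linearly independent. So there are bounded
functions $v_\vt$ such that $\int v_\vt\,d(P*\eps_{\vt'})$ is $1$ for
$\vt'=\vt$ and $0$ for the other $\vt'\in\Theta$. Let
$B=2\sum_\vt\sup|v_\vt|$ and $\Theta=\{0,\vt_1,\dots,\vt_k\}$. The measure
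\[
\omega=\sum_{l\in\Z^k}(1+1/B)^{-|l_1|-\dots-|l_k|}\,
\eps_{l_1\vt_1+\dots+l_k\vt_k}
\]
has finite moments of all orders. It satisfies $\omega\ge\eps_0$ and
$|\omega*\eps_\vt-\omega|\le\omega/B$ for $\vt\in\Theta$. Put
$D_\vt=(Q_0-Q_\vt)*\eps_\vt$ and $\lambda=B\,\omega*\sum_\vt|D_\vt|$. Then
$\|\lambda\|_{(p)}\le C\Delta$, and both $|D_\vt|$ and
$|\lambda*\eps_\vt-\lambda|$ are at most $\lambda/B$. Therefore
\[
K'(x,\cdot)=K(x,\cdot)+\lambda
+\sum_{\vt\in\Theta}v_\vt(x)\,(\lambda*\eps_\vt-\lambda+D_\vt)
\]
is a nonnegative measure of mass $1+\lambda(\R)$. By the choice of the
$v_\vt$ we have $K'(P*\eps_\vt)=(Q_0+\lambda)*\eps_\vt$, and it remains to
normalize $K'$. The $L_p$ bound for the resulting law gives
$\int|u|^pd(Q_0+\lambda)\ge\int|u|^pdP$, which implies (\ref{robust}).
\end{proof}

We apply this to the efficient estimator, perturbed by a small drift and a
small diffusion. Recall the function $f$ of (\ref{deff}).

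\begin{lem}\label{lem:lin}
Suppose that $\Theta$ enforces the $L_p$ bound at $\sigma$. Let $\chi,s$ be
smooth real functions such that $\chi,\chi',s,s'$ are $O(e^{|u|})$ and either
$s\equiv0$ or $s>0$ everywhere. Put
$r_\vt(u)=\chi(u+\vt)+\vt s(u+\vt)-\chi(u)$. Then
\begin{equation}\label{lin}
\int f\chi\le C\sum_{\vt\in\Theta}\int(1+|u|)^p\,|(\varphi r_\vt)'(u)|\,du,
\end{equation}
where $C$ does not depend on $\chi$ and $s$.
\end{lem}

\begin{proof}
Replace $\chi,s$ by $k(\cdot/L)\chi$ and $k(\cdot/L)^2s$, where $k$ is a test
function equal to $1$ near $0$. Both sides of (\ref{lin}) converge as
$L\to\infty$, by dominated convergence. So we may assume that $\chi$ is a test
function and that $2\sigma^2s=\tau^2$ for a test function $\tau$. Put
$a(x)=\sigma^2s'(x)-xs(x)-\chi(x)$. Let $K_t(x,\cdot)$ give mass $1/2$ to
each of the points
\[
x+t^2a(x)\pm t\tau(x).
\]
For small $t$ these two maps are diffeomorphisms. Thus the error law $Q_\vt$
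of $K_t$ has a density which is smooth in $(t,u)$ and equals $\varphi$
outside a fixed compact set. Its Taylor coefficients in $t$ are found by
integrating test functions. Uniformly in $u$, and up to $O(t^3)$, the density
is
\[
\varphi+t^2\Bigl[-\bigl(\varphi\,a(\cdot+\vt)\bigr)'
+\tfrac12\bigl(\varphi\,\tau^2(\cdot+\vt)\bigr)''\Bigr]
=\varphi+t^2\bigl(\varphi\,(\chi+r_\vt)\bigr)' .
\]
Here $r_0=0$ and $\int|u|^p(\varphi\chi)'\,du=-p\,\varphi(0)\int f\chi$. Insert
this in (\ref{robust}), divide by $t^2$ and let $t\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:even}, (a) implies (c)]
Take $s=0$ and $\chi(u)=\pm\sin(tu)$ in Lemma \ref{lem:lin}. For every $p\ge1$
for which the bound is enforced, this gives
\begin{equation}\label{drift}
|\hat f(t)|\le C(1+t)\,d(t)\qquad(t>0).
\end{equation}
For even $p$, condition (c) now follows from (\ref{fhateven}). Since (b)
trivially implies (a), the theorem is proved.
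\end{proof}

Inequality (\ref{drift}) is too weak for Theorem \ref{thm:three}(b) by a
factor $t$. We gain this factor by means of the diffusion term. The
borderline case, which includes the absolute error, requires in addition many
frequencies at once.

\begin{proof}[Proof of Theorem \ref{thm:three}(b) and (c)]
Let $\Theta=\{0,\rho,1\}$ enforce the $L_p$ bound at $\sigma$. By
(\ref{fhat}) and (\ref{drift}) we have $d(t)>0$ for large $t$. So $\rho$ is
irrational.

Step 1. Let $g$ be smooth with $g,g'=O(e^{|u|})$ and
\begin{equation}\label{harm}
g(u-\rho)=(1-\rho)g(u)+\rho\,g(u-1)\qquad(u\in\R).
\end{equation}
We claim that
\begin{equation}\label{harmbound}
\Bigl|\int fg\Bigr|\le C\sup_ue^{-|u|}\,|g(u)-g(u-1)|.
\end{equation}
We may assume that $g$ is real and that the supremum is at most $1$. Put
$\chi=\pm g-4\sinh$ and $s(u)=\chi(u-1)-\chi(u)$. Then $s>0$, because
$4(\sinh u-\sinh(u-1))>e^{|u|}$. In Lemma \ref{lem:lin} we have $r_0=r_1=0$ and
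\[
r_\rho(u-\rho)=(1-\rho)\chi(u)+\rho\,\chi(u-1)-\chi(u-\rho).
\]
By (\ref{harm}) this does not depend on $g$. Hence $\pm\int fg\le C$.

Step 2. The function $e^{(2\pi im+\zeta)u}$, $m\in\Z$, solves (\ref{harm}) if
and only if $\Lambda(\zeta)=\eta_m$, where
\[
\Lambda(\zeta)=(1-\rho)e^{\rho\zeta}+\rho e^{-(1-\rho)\zeta}-1,\qquad
\eta_m=e^{-2\pi im\rho}-1 .
\]
Note that $4\|m\rho\|\le|\eta_m|\le2\pi\|m\rho\|$. The function $\Lambda$ has
a double zero at $0$. Choose $\delta\le1$ such that it has no other zero in
$|\zeta|\le\delta$, and let $2\eta_*=\min_{|\zeta|=\delta}|\Lambda(\zeta)|$. By
Rouch\'e's theorem, for $|\eta|<2\eta_*$ the equation $\Lambda(\zeta)=\eta$
has two roots $\zeta_1,\zeta_2$ in this disc. The function
\[
E(u,\eta)=e^{\zeta_1u}+e^{\zeta_2u}=\frac1{2\pi i}\oint_{|\zeta|=\delta}
\frac{e^{\zeta u}\Lambda'(\zeta)}{\Lambda(\zeta)-\eta}\,d\zeta
\]
is holomorphic in $\eta$ and bounded by $2e^{|u|}$. By Cauchy's estimates,
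uniformly for $|\eta|\le\eta_*$,
\[
E(u,\eta)=2+\eta E_1(u)+O(|\eta|^2e^{|u|}),\qquad|E_1(u)|\le Ce^{|u|}.
\]
Let $\beta(u)=\sum\beta_me^{2\pi imu}$ be a trigonometric polynomial whose
frequencies satisfy $m\ne0$ and $|\eta_m|\le\eta_*$. Then
$g(u)=\sum\beta_me^{2\pi imu}E(u,\eta_m)/\eta_m$ solves (\ref{harm}), and
\[
g(u)=2\sum\frac{\beta_m}{\eta_m}e^{2\pi imu}+\beta(u)E_1(u)
+O\Bigl(e^{|u|}\sum|\beta_m\eta_m|\Bigr).
\]
The first term has period $1$ and drops out on the right side of
(\ref{harmbound}). With $c_m=\hat f(2\pi m)/\eta_m$ we conclude that
\begin{equation}\label{trig}
\Bigl|\sum\beta_mc_m\Bigr|\le C\Bigl(\sup|\beta|+\sum|\beta_m\eta_m|\Bigr).
\end{equation}

Step 3. Suppose that $q^p\|q\rho\|$ stays bounded along an infinite set of
positive integers $q$. Along this set $\|q\rho\|\to0$. Since $p$ is not even,
(\ref{fhat}) gives $|c_q|\ge c_*>0$ for its large elements. Fix $M$, and then
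a large $N$. Choose such elements $q_1,\dots,q_M$ successively with
\[
\|q_1\rho\|\le1/N,\quad\|q_{k+1}\rho\|\le\|q_k\rho\|/3,\quad
q_{k+1}\ge3q_k,\quad q_{k+1}\|q_k\rho\|\ge N .
\]
Choose real $t_k$ with $e^{it_k}c_{q_k}=|c_{q_k}|$. We use the classical
bounded Riesz product
\[
\beta(u)=\prod_{k=1}^M\Bigl(1+\frac i{\sqrt M}\cos(2\pi q_ku+t_k)\Bigr)-1,
\qquad\sup|\beta|\le1+\sqrt e .
\]
It has fewer than $3^M$ terms, with $|\beta_m|\le1$. Its frequencies are
$m=\sum_{j\in J}\pm q_j$ with nonempty $J\subset\{1,\dots,M\}$. If $l=\min J$
and $k=\max J$, then
\[
|m|\ge q_k/2,\qquad\tfrac12\|q_l\rho\|\le\|m\rho\|\le\tfrac32\|q_l\rho\|.
\]
In particular $|\eta_m|\le C/N$, so (\ref{trig}) applies for large $N$. If
$|J|\ge2$, then $|m|\,\|m\rho\|\ge N/4$, and so $|c_m|\le C/N$ by
(\ref{fhat}). Since $c_{-m}=\overline{c_m}$, the frequencies $\pm q_k$
together contribute $i|c_{q_k}|/\sqrt M$ to $\sum\beta_mc_m$. Thus
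(\ref{trig}) yields
\[
c_*\sqrt M\le C+C\,3^M/N,
\]
with $C$ independent of $M$ and $N$. Letting first $N\to\infty$ and then
$M\to\infty$, we reach a contradiction. This proves (b).

By Dirichlet's theorem, $m\|m\rho\|\le1$ for infinitely many $m$, so (b)
excludes $p=1$. If $p<\mu-1$, then $\liminf m^p\|m\rho\|=0$, and (b) applies
again. If $p>\mu-1$, then the series in (a) converges by Lemma \ref{lem:div}.
This proves (c).
\end{proof}

\begin{rem}\label{rem:sharp}
(a) Lemma \ref{lem:repair}, applied to $K(x,\cdot)=\eps_0$, shows that
$\cR(\Theta,\sigma)$ always contains a law with an atom at $0$. So no finite
set implies the convolution theorem, or the bound (\ref{bound}) for all losses
$1_{\{|u|>v\}}$. In Theorem \ref{thm:four} we can therefore neither make $Y$
independent of $Z$ nor replace convex by bowl-shaped.

(b) The restriction to large $\sigma$ cannot be omitted. Fix $\Theta$, let
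$\sigma\to0$, and let $K$ round to the nearest point of $\Theta$. Then
$\Delta$ and $\int|u|^pdQ_0$ are $O(e^{-c/\sigma^2})$. The functions $v_\vt$
may be taken as uniformly bounded combinations of the indicators of the
rounding cells, so the constant in Lemma \ref{lem:repair} stays bounded. We
obtain laws in $\cR(\Theta,\sigma)$ with $p$-th moment $o(\sigma^p)$.
\end{rem}

\section{From the limit experiment to sequences of estimators}\label{sec:5}

The following standard fact transfers the bounds as well as the
counterexamples to arbitrary LAN models.

\begin{lem}\label{lem:limit}
Under (\ref{lan}), a distribution is the limit law of a $\Theta$-regular
sequence if and only if it belongs to $\cR(\Theta,\sigma)$. The estimators
may be chosen nonrandomized.
\end{lem}

\begin{proof}
The experiments converge weakly to $\{P*\eps_\vt:\vt\in\Theta\}$. By Le Cam's
theorem, the limit laws of any sequence of statistics which converges under
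each $\vt$ arise from the limit experiment by a single Markov kernel; see
Janssen and Ostrovski (2013), Sect.~4. This is (\ref{kernel}).

Conversely, let (\ref{kernel}) hold. By rounding its values, we approximate
$K$ by kernels with finitely many values. For finitely many atomless laws,
such a kernel may be replaced by a measurable function with the same
distributions, see Dvoretzky, Wald and Wolfowitz (1951). That function is a
limit in probability of continuous ones. So there are continuous functions
$k_l$ with $\cL(k_l|P*\eps_\vt)\to Q*\eps_\vt$ for all $\vt\in\Theta$. By Le
Cam's third lemma, $\cL(k_l(X_n)|P_{n,\vt})\to\cL(k_l|P*\eps_\vt)$ for fixed
$l$. Put $T_n=k_{l(n)}(X_n)$, where $l(n)\to\infty$ slowly enough.
\end{proof}

\begin{rem}
The usual description of efficient estimators also carries over. In the
situation of Theorem \ref{thm:three}(a) or Theorem \ref{thm:even}(c), let
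$\sigma$ be large and let the limit law of a $\Theta$-regular sequence $T_n$
attain the $L_p$ bound. Then $Q=P$ by Lemma \ref{lem:cert}. Take any weak
limit point of $\cL((X_n,T_n)|P_{n,0})$, and let $K$ be the conditional law
of the second coordinate given the first. By the third lemma, $K$ satisfies
(\ref{kernel}). For two points of $\Theta$, the test $K(\cdot,(-\infty,u])$ has
the same size and power as the Neyman--Pearson test $1_{(-\infty,u]}$, so the
two agree almost everywhere. Hence $K(x,\cdot)=\eps_x$ for almost all $x$,
and $T_n-X_n\to0$ in $P_{n,0}$-probability.
\end{rem}

\begin{example}[Parameters of infinite dimension]
Let the limit experiment be a Gaussian shift with log likelihood
$L(\eta)-\langle\eta,\eta\rangle/2$, where $\eta$ runs through a Hilbert
space. We estimate a real functional $\langle v,\eta\rangle$, $v\ne0$. Put
$\sigma^2=\langle v,v\rangle$. Along $\eta=\vt v/\sigma^2$ the functional
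equals $\vt$, and the log likelihood has the form (\ref{lan}). By Theorem
\ref{thm:four} there is a universal constant $c>0$ such that regularity at
the four parameters
\[
\eta=c\,a\,v/\sigma,\qquad a\in\{0,1,\sqrt2,\sqrt3\},
\]
implies the efficiency bound for every even convex loss. In the signal plus
noise model $X(t)=B(t)+\int_0^t\eta(u)\,du$ of Janssen and Ostrovski (2013),
the value of the signal at time $t$ corresponds to $v=1_{[0,t]}$. An
estimator of this value whose error has the same law under these four signals
cannot improve on $X(t)$ there for any even convex loss.
\end{example}

\section*{References}
{\small\parindent0pt\parskip2pt

Bahadur, R.R. (1964). On Fisher's bound for asymptotic variances.
\emph{Ann. Math. Statist.} 35, 1545--1552.

Barankin, E.W. (1949). Locally best unbiased estimates.
\emph{Ann. Math. Statist.} 20, 477--501.

Beran, R. (1997). Diagnosing bootstrap success.
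\emph{Ann. Inst. Statist. Math.} 49, 1--24.

Casey, S.D. and Walnut, D.F. (1994). Systems of convolution equations,
deconvolution, Shannon sampling, and the wavelet and Gabor transforms.
\emph{SIAM Rev.} 36, 537--577.

Droste, W. and Wefelmeyer, W. (1984). On H\'ajek's convolution theorem.
\emph{Statist. Decisions} 2, 131--144.

Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951). Elimination of
randomization in certain statistical decision procedures and zero-sum
two-person games. \emph{Ann. Math. Statist.} 22, 1--21.

H\'ajek, J. (1970). A characterization of limiting distributions of regular
estimates. \emph{Z. Wahrsch. Verw. Gebiete} 14, 323--330.

Hammersley, J.M. (1950). On estimating restricted parameters.
\emph{J. Roy. Statist. Soc. B} 12, 192--240.

H\"ormander, L. (1967). Generators for some rings of analytic functions.
\emph{Bull. Amer. Math. Soc.} 73, 943--949.

Inagaki, N. (1970). On the limiting distribution of a sequence of estimators
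with uniformity property. \emph{Ann. Inst. Statist. Math.} 22, 1--13.

Janssen, A. and Ostrovski, V. (2013). The convolution theorem of H\'ajek and
Le Cam -- revisited. arXiv:1309.4984.

Johnstone, I.M. and Raimondo, M. (2004). Periodic boxcar deconvolution and
Diophantine approximation. \emph{Ann. Statist.} 32, 1781--1804.

Klaassen, C.A.J. (2023). Semiparametric statistics and the spread inequality.
arXiv:2312.14728.

Kuipers, L. and Niederreiter, H. (1974). \emph{Uniform Distribution of
Sequences.} Wiley, New York.

Laczkovich, M. (1992). Decomposition of sets with small boundary.
\emph{J. London Math. Soc.} 46, 58--64.

Marks, A.S. and Unger, S.T. (2017). Borel circle squaring.
\emph{Ann. of Math.} 186, 581--605.

Pfanzagl, J. (2000). Subconvex loss functions, unimodal distributions, and
the convolution theorem. \emph{Math. Methods Statist.} 9, 1--18.

Schmidt, W.M. (1970). Simultaneous approximation to algebraic numbers by
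rationals. \emph{Acta Math.} 125, 189--201.

Strassen, V. (1965). The existence of probability measures with given
marginals. \emph{Ann. Math. Statist.} 36, 423--439.

}
\end{document}
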